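# The Age-Energy Tradeoff with Many Small Batteries under Poisson Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N$ sensors that report on one common process over an error-free channel with no delay. Each sensor has its own battery of $B$ units, charged by independent Poisson arrivals of equal rate. We show that the average Age of Information (AoI) is minimized by a threshold policy that always draws on a fullest battery. We then prove that, as $NB\to\infty$, the relative excess of the minimum AoI over its infinite-battery value is asymptotic to $\kappa_BN^{-2\min\{B,3\}/3}$, where $\kappa_B$ is an explicitly specified eigenvalue. For large $N$, the network therefore performs like one sensor with the same total harvest and a battery of about $2.05N^{1/3}$ units if $B=1$, $2.59N^{2/3}$ units if $B=2$, and nearly $(B-2)N$ units if $B\ge3$. For $B\ge2$, the same asymptotics hold without a central scheduler, provided that sensors overhear updates for free and resolve contention instantly.

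**Index Terms**—Age of Information; age-energy tradeoff; energy harvesting; battery capacity; threshold policy; resource pooling

## I. Introduction

The Age of Information (AoI) [1] measures how stale a destination's knowledge of a remote process is. If the freshest update delivered by time $t$ was generated at time $g(t)$, the age is
$$\Delta(t)=t-g(t).\tag{1}$$

The study of AoI under energy harvesting began with [2], [3]. Under Poisson energy arrivals of rate $\mu_H$, an unlimited battery gives a minimum average age of $1/(2\mu_H)$ [4]. The same work solved the unit-battery case and gave a policy whose gap to this limit is $O(B^{-2}\log^2B)$ for battery size $B$.

Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu [5], and independently Arafa et al. [6], showed that monotone threshold policies are optimal for every $B$. They also showed that the full-battery threshold equals the minimum AoI. Nonlinear penalties were treated in [7], whose numerical results indicate that the first few units of storage bring most of the gain. The multi-source models in [8], [9] also have a single battery.

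In a dense deployment, storage is scattered over many small devices that see the same process. Any of them can refresh the destination, but none can pass energy to another. We ask how much of this scattered storage can be turned into freshness, and make the following contributions for identical sensors with independent Poisson arrivals:

- For every $N$ and $B$, a fullest-first threshold policy is optimal, and its smallest threshold equals the minimum AoI.
- The gap to $1/(2\mu_H)$ is determined, with its sharp constant, whenever $NB\to\infty$. As $N$ grows, the network is worth a single battery of size proportional to $N$ if and only if $B\ge3$.
- For $B\ge2$, the sharp constant is attained by sensors that know only their own battery levels and the updates they overhear. This assumes free listening and instantaneous contention.

When $N=1$ or $B=1$, the total stored energy describes the whole energy state. The main work is for many sensors with $B\ge2$, where the answer depends on rare imbalances between batteries.

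Several ingredients come from other fields. The case $B=1$ is the vehicle dispatching problem of Osuna and Newell [10] with exponential trip times; they analyzed one and two vehicles. Lifshits and Setterqvist [11] related the cost of confining a Brownian motion to Fisher information, which is the diffusion analogue of our case $B\to\infty$. Control by the logarithmic derivative of an eigenfunction is classical [12]. Drawing on a fullest battery corresponds to joining the shortest queue [13], and we adapt the usual coupling for that rule. A fast queue driven by a slow total, as in our case $B\ge3$, appears in the analysis of that rule by Gupta and Walton [14].

## II. System Model

Sensor $i\in\{1,\dots,N\}$ has battery level $E_i(t)\in\{0,\dots,B\}$, and $E(t)$ is the vector of levels. Energy units reach the sensors as independent Poisson processes, each of rate $\mu_H/N$. A unit that finds a full battery is lost. Any sensor can spend one stored unit on an update, which is delivered at once and resets the common age to zero. Initially the age is zero and the batteries are empty. The model of [5] is the case $N=1$.

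Let $Z_0=0$, and let $Z_1\le Z_2\le\cdots$ be the update instants.

**Definition 1.** A policy is *online* if each $Z_k$ is a stopping time of the $N$ arrival processes, and the sender is a nonempty sensor chosen from the information available at $Z_k$.

An online policy may use all the battery levels. The next class may not.

**Definition 2.** The *public record* consists of the times and senders of past updates, together with each sender's remaining level, which is carried in the packet header. An online policy is *distributed* if updates are attempted at instants determined by this record, in the following way. Each sensor computes a distinct priority from its index, its own level and the record. The nonempty sensor of highest priority, if there is one, transmits.

Such priorities are commonly realized by backoff timers [15]. We neglect the backoff time and the energy used for listening.

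The minimum AoI is
$$\Delta^*(N,B)=\inf_{\text{online}}\bar\Delta,\qquad \bar\Delta=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Delta(s)\,ds.\tag{2}$$
We study its *relative excess*
$$\varepsilon(N,B)=2\mu_H\Delta^*(N,B)-1.\tag{3}$$
Define $\varepsilon_{\rm d}(N,B)$ in the same way, with the infimum over distributed policies. Neither quantity depends on $\mu_H$, so we set $\mu_H=1$ from now on.

## III. Main Results

We first describe an optimal policy.

**Definition 3.** A *fullest-first threshold policy* always uses a sensor of highest battery level, and updates at the instants
$$Z_{k+1}=\inf\{t\ge Z_k:\Delta(t)\ge\tau(E(t))\},\tag{4}$$
where $\tau(0)=\infty$ and $\tau(e)<\infty$ for every vector $e\ne0$.

**Theorem 1.** *For all $N,B\ge1$, some fullest-first threshold policy attains (2) and satisfies*
$$\min_e\tau(e)=\tau(B,\dots,B)=\Delta^*(N,B).$$

Under this policy, the battery vectors just after updates form a finite Markov chain. Take any stationary law of this chain. Let $X$ be an inter-update duration and $L$ the number of units lost during it. The proof of Theorem 1 shows that $\Delta^*=\mathbb EX^2/(2\mathbb EX)$, and conservation of energy gives $\mathbb EX=1+\mathbb EL$. Hence
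$$\varepsilon=\frac{\mathbb E(X-1)^2+\mathbb EL}{1+\mathbb EL}.\tag{5}$$
The excess thus has two sources, irregular spacing and lost energy.

To state their optimal balance, let $-\zeta=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, and put
$$\kappa_1=\zeta,\qquad\kappa_2=2^{-2/3}\zeta,\qquad q(\rho)=\frac{\rho^2}{4(1-\rho)}+\frac\rho6.\tag{6}$$
For $B\ge3$, put
$$\kappa_B=\inf\Big\{\int_0^{B-2}\big[\varphi'(x)^2+q\big((x-B+3)^+\big)\varphi(x)^2\big]dx:\ \varphi\in H_0^1(0,B-2),\ \int\varphi^2=1\Big\}.\tag{7}$$

**Theorem 2.** *As $NB\to\infty$ in any manner,*
$$\varepsilon(N,B)=(1+o(1))\,\kappa_B\,N^{-2\min\{B,3\}/3}.\tag{8}$$
*Moreover, for every $B\ge3$,*
$$\frac{\pi^2}{(B-2)^2}\le\kappa_B\le\frac{\pi^2}{(B-2)^2}\Big(1+\frac5{72(B-2)}\Big).\tag{9}$$

Define the *equivalent capacity* $C(N,B)$ as the least integer $C\ge1$ with $\Delta^*(1,C)\le\Delta^*(N,B)$. This is the battery that one sensor, given the whole harvest, needs in order to match the network.

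**Corollary 1.** *For fixed $B$ and $N\to\infty$,*
$$C(N,B)\sim\pi\kappa_B^{-1/2}N^{\min\{B,3\}/3}.$$
*For $B\ge3$, the limit of $C(N,B)/N$ lies between $B-2-\frac5{144}$ and $B-2$.*

**Theorem 3.** *As $NB\to\infty$ with $B\ge2$, we have $\varepsilon_{\rm d}(N,B)/\varepsilon(N,B)\to1$.*

Here is an informal reason for the exponents. Confining the total stored energy to a range of size $\ell$ requires spacing corrections of order $1/\ell$, which cost $\ell^{-2}$ in (5). If $\ell$ units are held by distinct sensors, a loss requires $B$ further arrivals at one of them in quick succession. This happens at a rate of order $\ell/N^B$. For $B\le3$, the two costs balance at $\ell=N^{B/3}$.

For $B\ge3$, suppose that a fraction $\rho$ of the sensors is at level $B-2$. Those that rise above this level wait for their turn in an M/D/1-type queue of load $\rho$, and they overflow at rate $q(\rho)/N^2$. The queue becomes unstable when the average level reaches $B-2$.

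The proofs distinguish four regimes. Each has a scale $\ell\to\infty$, an interval $I$ and a function $V$.

| Regime | $\ell$ | $I$ | $V(x)$ |
|---|---|---|---|
| (a) $B=1$ | $N^{1/3}$ | $(0,\infty)$ | $x$ |
| (b) $B=2$ | $N^{2/3}$ | $(0,\infty)$ | $x/2$ |
| (c) $B\ge3$ fixed | $N$ | $(0,B-2)$ | $q((x-B+3)^+)$ |
| (d) $B\to\infty$, any $N$ | $NB$ | $(0,1)$ | $0$ |

In each regime, let
$$\kappa=\inf\Big\{\int_I(\varphi'^2+V\varphi^2):\ \varphi\in H_0^1(I),\ \int_I\varphi^2=1\Big\}.\tag{10}$$
Theorems 2 and 3 rest on a converse and a matching construction.

**Lemma 1.** *In each regime, $\liminf\ell^2\varepsilon\ge\kappa$.*

**Lemma 2.** *In regime (a), $\limsup\ell^2\varepsilon\le\kappa$. In regimes (b)–(d), $\limsup\ell^2\varepsilon_{\rm d}\le\kappa$.*

## IV. Numerical Results

Table I evaluates the formulas above. Its intervals come from the bounds (9).

**Table I.** Leading terms for fixed $B$ and $N\to\infty$.

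| $B$ | Relative excess | Equivalent capacity |
|---|---|---|
| 1 | $2.338\,N^{-2/3}$ | $2.05\,N^{1/3}$ |
| 2 | $1.473\,N^{-4/3}$ | $2.59\,N^{2/3}$ |
| 3 | $[9.869,\,10.555]\,N^{-2}$ | $[0.966,\,1]\,N$ |
| 4 | $[2.467,\,2.554]\,N^{-2}$ | $[1.966,\,2]\,N$ |
| 5 | $[1.096,\,1.123]\,N^{-2}$ | $[2.965,\,3]\,N$ |

At $N=1000$, the leading terms of the equivalent capacity are about 21 for $B=1$, about 259 for $B=2$, and at least 966 for $B=3$. The theorems do not bound the error of these terms at a given $N$.

## V. Conclusion

We found the asymptotic age-energy tradeoff for identical sensors with separate batteries, Poisson harvesting and an ideal channel. In a large network, batteries of one or two units are worth a vanishing fraction of their total capacity. From three units on, the batteries pool, at an overhead of about two units each. For $B\ge2$, free overhearing and instantaneous contention suffice to attain the optimal leading term. Unequal harvesting rates and a positive cost of listening are not covered here.

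## Appendix

### A. The Proof of Theorem 1

**Step 1: An order on battery vectors.** Put $|e|=\sum_ie_i$ and $d_c(e)=\sum_i(c-e_i)^+$. Write $e\succeq e'$ if $d_c(e)\le d_c(e')$ for $c=0,\dots,B$. Taking $c=B$ shows that this implies $|e|\ge|e'|$. For $e\neq0$, let $Ue$ be $e$ with one unit removed from a fullest battery. We need two facts.

*(i) If $e\succeq e'\ne0$ and $e''$ is $e'$ with any one unit removed, then $Ue\succeq e''$.*

For $c<\max_ie_i$, we have $d_c(Ue)=d_c(e)\le d_c(e'')$. For the other values of $c$,
$$d_c(Ue)=Nc-|e|+1\le Nc-|e''|\le d_c(e'').$$

*(ii) Sort two ordered vectors increasingly, and give an arrival to the same rank $r$ in both. Then their order is preserved.*

For $1\le c\le B$, the arrival lowers $d_c$ by one exactly when $r\le d_c-d_{c-1}$. Only the case $d_c(e)=d_c(e')$ needs checking. In that case $d_c(e)-d_{c-1}(e)\ge d_c(e')-d_{c-1}(e')$, so $d_c(e)$ drops whenever $d_c(e')$ does.

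**Step 2: An optimality equation.** Let $f=(B,\dots,B)$. Let $T_f$ be the time needed to fill all batteries from empty, and put $K=(\mathbb ET_f^2+N^2)/2$. Let $\mathcal H$ be the set of functions $h$ from the vectors $e\neq f$ to $[0,K]$ that are nonincreasing in $\succeq$ and satisfy $h(Uf)=0$. This set is compact and convex.

For $h\in\mathcal H$ and $\lambda\in[0,N]$, define
$$\Gamma(a,e)=\inf_X\mathbb E_e\Big[(a-\lambda)X+\tfrac12X^2+h(UE(X))\Big].\tag{11}$$
Here $E(\cdot)$ starts from $e$ and evolves without updates. The infimum is over square-integrable stopping times with $E(X)\ne0$.

By (i) and (ii), $\Gamma(0,\cdot)$ is nonincreasing. Waiting until all batteries are full gives $\Gamma(0,e)\le\mathbb ET_f^2/2$, while $\Gamma(0,e)\ge-\lambda^2/2$ always. Put $\delta=\Gamma(0,Uf)$. Since $Uf\succeq e$ for every $e\ne f$, we have $\Gamma(0,\cdot)-\delta\in\mathcal H$.

The function $\Gamma$ is 1-Lipschitz in $h$. It is also finite and concave in $\lambda\in\mathbb R$. Therefore
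$$(h,\lambda)\mapsto\big(\Gamma(0,\cdot)-\delta,\ \min\{N,(\lambda+\delta)^+\}\big)$$
is continuous, and Brouwer's theorem gives a fixed point.

If $\lambda=0$, then $\delta\ge0$. If $\lambda=N$, waiting for the one missing unit gives $\delta\le N^2-\lambda N=0$. A fixed point must therefore have $\delta=0$, and so $h=\Gamma(0,\cdot)$.

**Step 3: No policy does better than $\lambda$.** Take any online policy. Let $e_k$ be the vector after the $k$-th update and $X_k=Z_k-Z_{k-1}$. Follow the policy before time $t$, and then make one final update as soon as energy is available. By (11) and (i), each of the resulting intervals satisfies
$$\mathbb E\big[\tfrac12X_k^2-\lambda X_k+h(e_k)-h(e_{k-1})\,\big|\,\text{history at }Z_{k-1}\big]\ge0.\tag{12}$$

The number of intervals has finite mean, because each update uses an arrival. The final wait is at most exponential with mean one, so it adds at most $\mathbb E\Delta(t)+1$ to the expected area under the age curve. Write $R_t=\mathbb E\int_0^t\Delta$. Since $\mathbb E\Delta(t)^2\le2R_t$, summing (12) gives
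$$R_t+\sqrt{2R_t}+1\ge\lambda t-K.$$
Thus $\bar\Delta\ge\lambda$.

**Step 4: Thresholds.** Fix $e\ne0$. The function $\Gamma(\cdot,e)$ is continuous, nondecreasing and at most $h(Ue)$. Arrivals have total rate one, so $\mathbb E_eh(UE(X))\ge h(Ue)-K\,\mathbb EX$. Hence $\Gamma(a,e)=h(Ue)$ for $a\ge\lambda+K$. The set of ages at which this equality holds is therefore a half-line $[\tau(e),\infty)$ with $\tau(e)\le\lambda+K$.

The process $h(UE(t))$ is nonincreasing. If $a<\lambda$, waiting for a time $\lambda-a$ is thus strictly better than stopping, and so $\tau(e)\ge\lambda$. From $e=f$ this process is constant, which gives $\tau(f)=\lambda$.

Once energy is present, (11) is in effect a stopping problem with bounded horizon. Such a problem is solved by stopping when the value first equals the stopping cost [16, Theorem 2.2]. That rule is (4), so this policy gives equality in (12).

Summing up to the first update after $t$ now gives $R_t\le\lambda t+O(1)$. Hence $\lambda=\Delta^*$ and the policy is optimal. Averaging the equality in (12) under any stationary law gives $\Delta^*=\mathbb EX^2/(2\mathbb EX)$. ∎

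### B. The Proof of Lemma 1

Pass to a subsequence on which $\ell^2\varepsilon$ tends to its lower limit, which we may assume is finite. Use the policy of Theorem 1 in steady state. Since $\mathbb E(X-1)^2\ge(\mathbb EL)^2$, identity (5) gives $\mathbb EL\le\varepsilon$. Thus
$$\mathbb E(X-1)^2+\mathbb EL=(1+o(1))\varepsilon=O(\ell^{-2}).\tag{13}$$
Let $e$ be the vector at the start of an interval, and put $S=|e|$ and $x=S/\ell$. Let $A(t)$ count all arrivals in the next $t$ time units. Over the interval, $S$ changes by $D=A(X)-L-1$.

**Step 1: The cost of irregular spacing.** The martingale isometry for $A(t)-t$ gives
$$\mathbb E(A(X)-A(1))^2\le2\mathbb E|X-1|+2\mathbb E(X-1)^2\to0.$$
Since $0\le L\le A(X)$ and $\mathbb EL\to0$, uniform integrability gives $\mathbb EL^2\to0$. Therefore $D-(A(1)-1)\to0$ in mean square.

Let $\psi\in C_c^\infty(\mathbb R)$. Apply stationarity and Taylor's formula to an antiderivative of $\psi$:
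$$0=\ell\,\mathbb E[\psi(x)D]+\tfrac12\mathbb E[\psi'(x)D^2]+O\big(\mathbb E[D^2\min\{1,|D|/\ell\}]\big).$$
The remainder tends to zero. We also have $\mathbb E[D\mid e]=\mathbb E[X-1-L\mid e]$ and $\ell\,\mathbb EL\to0$, and $A(1)$ is independent of $e$. Hence
$$\mathbb E[\psi(x)\,\ell(X-1)]=-\tfrac12\mathbb E\psi'(x)+o(1).$$
Using $y^2\ge2\psi y-\psi^2$ with $y=\ell(X-1)$, we obtain
$$\ell^2\mathbb E(X-1)^2\ge-\mathbb E[\psi'(x)+\psi(x)^2]-o(1).\tag{14}$$

**Step 2: The cost of overflow.** We show that, along a further subsequence, the law of $x$ converges to a probability law $\nu$ on $\bar I$ such that
$$\liminf\ell^2\mathbb EL\ge\int V\,d\nu.\tag{15}$$
This is immediate in regime (d).

In the other regimes, let $F(t)$ be the number of full batteries after $t$ time units without an update. Then $N\mathbb EL=\mathbb E\int_0^XF(t)\,dt$. For fixed $s\in(0,1)$, (13) gives $\Pr(X<s)=O(\ell^{-2})$, so
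$$N\,\mathbb EL\ge\int_0^s\Pr(F(t)\ge1)\,dt-O(\ell^{-2}).\tag{16}$$
Below, $T$ is an arbitrary fixed truncation level.

*Regime (a).* Here $F(t)\ge S$, so $\ell^2\mathbb EL\ge\mathbb E[xX]\ge\mathbb E[x\wedge T]-o(1)$. As $T$ is arbitrary, this gives both tightness and (15).

*Regime (b).* Either some battery is already full, or $S$ batteries are one unit short of full. Thus $\Pr(F(t)\ge1\mid e)\ge1-\exp(-St/N)$. Since $\ell^3=N^2$, (16) gives
$$\ell^2\mathbb EL\ge\tfrac12s^2\,\mathbb E[x\wedge T]-o(1).$$
Tightness follows. Letting $T\to\infty$ and $s\to1$ gives (15).

*Regime (c).* Let $Q$ count the sensors at level at least $B-1$, and put $\rho=(x-B+3)^+$. At least $\rho N$ units lie above level $B-3$, so at least $\rho N-3Q$ sensors are at level exactly $B-2$.

Each of the $Q$ sensors is full at time $t$ with probability at least $(1-o(1))t/N$. For a sensor at level $B-2$, this probability is $(1-o(1))t^2/(2N^2)$. By independence and (16),
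$$N^2\mathbb EL\ge\tfrac12s^2\,\mathbb E[Q\wedge T]+\tfrac16s^3\,\mathbb E[\rho;\,Q\le T]-o(1).$$
Hence $Q$ is tight. Pass to a limit law of $(x,Q)$, with expectation $\mathbb E_\infty$. Then
$$\liminf N^2\mathbb EL\ge\mathbb E_\infty[Q/2+\rho/6].\tag{17}$$

It remains to bound $Q$ given $x$. Let $\alpha$ count the sensors at level $B-2$ that receive an arrival in the first time unit. With probability tending to one, $A(X)=A(1)$, and then the next value of $Q$ is at least $(Q+\alpha-1)^+$. Given $e$, the variable $\alpha$ is binomial, with at least $\rho N-3Q$ trials and success probability $1-\exp(-1/N)$. The change in $x$ tends to zero in probability.

For continuous $w\ge0$ and bounded nondecreasing $g$, stationarity therefore gives in the limit
$$\mathbb E_\infty[w(x)g(Q)]\ge\mathbb E_\infty\big[w(x)\,g\big((Q+\alpha_\rho-1)^+\big)\big],$$
where $\alpha_\rho$ is Poisson with mean $\rho$ given $(x,Q)$.

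For $\nu$-almost every $x$, the conditional law of $Q$ thus stochastically dominates its own image under the monotone recursion $Q\mapsto(Q+\alpha_\rho-1)^+$. By iteration, it dominates every iterate started from zero. These iterates escape to infinity if $\rho\ge1$. If $\rho<1$, they increase to the stationary law, whose mean is $\rho^2/(2(1-\rho))$ by the Pollaczek–Khinchine formula. So $\rho<1$ almost surely, and (17) implies (15).

**Step 3: Combining the costs.** The Fisher information of $\nu$ is
$$\mathcal I(\nu)=\sup_\psi\frac{(\int\psi'\,d\nu)^2}{\int\psi^2\,d\nu}.$$
Optimizing (14) over $\psi$ and its multiples gives $\liminf\ell^2\mathbb E(X-1)^2\ge\mathcal I(\nu)/4$.

By [17, Theorem 4.2], if $\mathcal I(\nu)$ is finite, then $\nu$ has an absolutely continuous density $p$ on $\mathbb R$, and $\mathcal I(\nu)=\int p'^2/p$. Thus $\varphi=\sqrt p$ lies in $H^1(\mathbb R)$, vanishes outside $I$, and satisfies $\int\varphi'^2=\mathcal I(\nu)/4$. With (13) and (15), this yields
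$$\liminf\ell^2\varepsilon\ge\int_I(\varphi'^2+V\varphi^2)\ge\kappa.\qquad∎$$

### C. The Proof of Lemma 2

Fix $b\in I$. Let $\kappa(b)$ and $\varphi>0$ be the first Dirichlet eigenvalue and eigenfunction of $-d^2/dx^2+V$ on $(0,b)$. The function $V$ is Lipschitz on $[0,b]$.

Compactly supported functions suffice in (10); in regime (c), this follows from Hardy's inequality. Hence $\kappa(b)\to\kappa$ as $b\uparrow\sup I$. It is enough to construct a policy with relative excess at most $(\kappa(b)+o(1))/\ell^2$. Constants below may depend on $b$, and on $B$ in regime (c).

**The spacing rule.** Set
$$\beta=\ell^{-0.8},\qquad m=\ell^{0.9},\qquad\eta=\ell^{0.78},\qquad M=\lceil\ell^{0.02}\rceil.$$
For real $s$, put $y=(s-m)/\ell$. For $0<y<b$, let $u(s)$ be $\varphi'(y)/(\ell\varphi(y))$ clipped to $[-\beta,\beta]$. Let $u(s)=\beta$ for $y\le0$ and $u(s)=-\beta$ for $y\ge b$. Put
$$v(s)=V(y^+\wedge b),\qquad G(s)=u(s)^2+\frac{\kappa(b)-v(s)}{\ell^2}.$$

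The function $u$ is Lipschitz. Where it is not clipped, the eigenvalue equation gives $-u'=G$. Elsewhere $u'=0$ almost everywhere, and $G\ge0$ for large $\ell$. Thus, almost everywhere,
$$-u'\le G,\qquad|u'|=O(\beta)\,(|u|+1/\ell).\tag{18}$$
Since $\beta\eta\to0$, Gronwall's inequality gives, uniformly for $|\tilde s-s|\le\eta$,
$$u(\tilde s)-u(s)=o\big(|u(s)|+1/\ell\big),\qquad G(\tilde s)-G(s)=o\big(u(s)^2+\ell^{-2}\big).\tag{19}$$

**The policy.** Time is divided into slots. Let $S$ be the total stored energy at the start of a slot, and let $\hat S$ be the estimate of $S$ defined below. The slot has length $X=1+u(\hat S)$. It ends with one update, unless all batteries are empty.

In regime (a), we take $\hat S=S$ and always use a fullest sensor.

In the other regimes, every $M$-th slot is a *polling* slot, and the remaining slots are *ordinary*. Polling slots are assigned to the sensors cyclically. The polled sensor sends the update if it has energy. In all other cases a fullest sensor sends it, with ties broken by index.

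A poll makes the polled sensor's level public, either through its header or through its silence. Let $t_i$ be the end of the last poll of sensor $i$, with $t_i=0$ initially. At the start $t$ of a slot, $\hat S$ is the nearest integer to
$$\sum_i\Big[E_i(t_i)+\frac{t-t_i}N-\#\{\text{updates by }i\text{ in }(t_i,t]\}\Big],$$
where $E_i(t_i)$ is taken after the update. This policy is distributed.

**Conventions.** The state $\sigma$ at the start of a slot consists of the battery vector, the slot index modulo $MN$, and the lengths, senders and headers of the last $MN$ slots. It is a finite Markov chain. We work under the stationary law of an arbitrary recurrent class.

A prime on a function of the state denotes its next value. Let $A$ and $L$ count the arrivals and losses in the slot. Let $\chi$ be the indicator of a polling slot, and put $x=S/\ell$.

A quantity is *negligible* if it is $O(\ell^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All state functions used below are polynomially bounded in $\ell$, and $A$ has bounded conditional moments. Events of negligible probability can therefore be discarded from expectations.

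We use a polynomial form of the drift method of [18].

**Lemma 3.** *Let $W\ge0$ be a polynomially bounded function of the state. Suppose that $W'\le(W+\xi)^+$, where each absolute moment of $\xi$ given $\sigma$ is uniformly bounded. Suppose also that, w.o.p., either $W=0$ or $\mathbb E[\xi\mid\sigma]\le-\gamma$, where $1/\ell\le\gamma\le1$. Then $\mathbb EW^k=O(\gamma^{-k})$ for every $k\ge1$.*

*Proof.* Taylor's formula gives
$$(W')^{k+1}\le W^{k+1}+(k+1)W^k\xi+O\big(W^{k-1}\xi^2+|\xi|^{k+1}\big).$$
By stationarity, $\gamma\,\mathbb EW^k=O(\mathbb EW^{k-1}+1)$. The claim follows by induction on $k$. ∎

**Step 1: The total energy is not too large.** In regimes (b)–(d), split the energy stored in each slot into its conditional mean and a centered part. This gives
$$\hat S-S=\Xi+\Lambda+O(1).\tag{20}$$
The polling schedule is deterministic, so $\Xi$ is a sum of at most $MN$ martingale differences with bounded moments. The term $\Lambda$ is nonnegative, and is at most the sum of $\mathbb E[L\mid\sigma]$ over the last $MN$ slots.

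Since $MN\le2\ell^{1.52}$, Burkholder's inequality gives $|\Xi|\le\ell^{0.77}$ w.o.p. In every regime, therefore, $\hat S\ge S-\eta$ w.o.p.

Apply Lemma 3 with $W=(S-m-b\ell-\eta)^+$, $\xi=A-1$ and $\gamma=\beta$. It gives $W\le\ell^{0.85}$ w.o.p., so
$$S\le b\ell+2m\quad\text{w.o.p.}\tag{21}$$

**Step 2: Few batteries are nearly full.** This step concerns regimes (b)–(d). Let $Y_c=\sum_i(E_i-c)^+$ be the energy above level $c$ at the start of the slot. Let $a_c\le A$ be its increase before the update. Then
$$Y_c'=(Y_c+a_c-1)^+\ \text{ if }\chi=0,\qquad Y_c'\le Y_c+a_c\ \text{ if }\chi=1.\tag{22}$$
Consequently,
$$Y_c'(Y_c'+1)-Y_c(Y_c+1)\le2Y_c(a_c-1)+a_c(a_c-1)+2\chi(Y_c+a_c).\tag{23}$$

Choose $j=1$ in (b), $j=B-2$ in (c), and $j=\lceil(1+b)B/2\rceil$ in (d). During the slot, at most $(S+A)/j$ sensors are at level $j$ or above. By (21), there is a fixed $\gamma>0$ such that
$$\mathbb E[a_j\mid\sigma]\le\frac{X(S+X)}{jN}\le1-2\gamma\quad\text{w.o.p.}$$

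Let $p\in\{0,\dots,M-1\}$ count the slots completed since the last poll. By (22), the function $W=(Y_j+p/M-1)^+$ satisfies $W'\le(W+a_j-1+1/M)^+$ in both kinds of slot. Lemma 3 gives
$$\mathbb EY_j^k=O(1)\quad\text{for every }k.\tag{24}$$

**Step 3: The estimate is accurate and outages are negligible.** In (b)–(d), at most $(Y_j+A)/(B-j)$ batteries are full during the slot. Hence $\mathbb E[L\mid\sigma]=O((Y_j+1)/\ell)$. In (a), we have $\mathbb E[L\mid\sigma]\le2(S+2)/N$.

By (21) and (24), $\mathbb E[L\mid\sigma]\le\ell^{-0.9}$ w.o.p. in every regime. A union bound over $MN$ slots then gives $\Lambda\le2\ell^{0.62}$ w.o.p. in (20). Thus $|\hat S-S|\le\eta$ w.o.p.

Now apply Lemma 3 with $W=(m-\eta-S)^+$, $\xi=1-A+L$ and $\gamma=\beta/2$. Again $W\le\ell^{0.85}$ w.o.p. We have shown that
$$S\ge1,\qquad|\hat S-S|\le\eta,\qquad\mathbb E[L\mid\sigma]\le\ell^{-0.9}\qquad\text{w.o.p.}\tag{25}$$

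**Step 4: The loss rate.** We prove that
$$\ell^2\mathbb EL\le\mathbb EV(x\wedge b)+o(1)=\mathbb Ev(S)+o(1).\tag{26}$$
The equality holds because $V$ is Lipschitz on $[0,b]$ and $m/\ell\to0$.

A sensor with $k$ free places and $n$ arrivals loses $(n-k)^+\le\binom n{k+1}$ units. Its mean loss is thus at most $(X/N)^{k+1}/(k+1)!$. If $n_k$ sensors have exactly $k$ free places, then in regimes (a)–(c),
$$\mathbb E[L\mid\sigma]\le(1+o(1))\Big(\frac{n_0}N+\frac{n_1}{2N^2}+\frac{n_2}{6N^3}\Big)+O(N^{-3}).\tag{27}$$

*Regime (a).* Here $n_0=S$ and $n_1\le N$, so (26) follows from (21) and (27).

*Full batteries in regimes (b) and (c).* Put $F=n_0=Y_{B-1}$, $a=a_{B-1}$ and $z=\ell^{0.01}N/\ell^2$. By (21) in (b) and (24) in (c),
$$\mathbb E[a\mid\sigma]\le2(Y_{B-2}+2)/N\le z\quad\text{w.o.p.}$$
Given $\sigma$, the variable $a$ is a sum of independent indicators. Hence $\mathbb E[a(a-1)\mid\sigma]\le z^2$ w.o.p. Up to negligible terms, (23) gives
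$$2\,\mathbb E[F(1-\chi)]\le2z\,\mathbb EF+z^2+2z/M.$$
Each polling slot follows an ordinary slot, so likewise $\mathbb E[F\chi]\le\mathbb E[F(1-\chi)]+z/M$. Together these bounds give
$$\mathbb EF=O(z^2+z/M)=o(N/\ell^2).$$
The term $n_0/N$ in (27) therefore contributes $o(\ell^{-2})$.

*Regime (b).* We have $n_1\le S$ and $n_2\le N$, so (26) follows.

*Regime (c).* Put $\rho=((x\wedge b)-B+3)^+$, and let $R$ count the sensors at level at least $B-2$. We first show that
$$(R/N-\rho)^+\to0\quad\text{in probability}.\tag{28}$$
Let $Y=Y_{B-3}$ and $d=\sum_i(B-3-E_i)^+$. Since $S=(B-3)N+Y-d$,
$$R\le Y=(S-(B-3)N)^++\min\{Y,d\}.$$
By (21), it suffices to show that $\mathbb E[Y^2d]=o(N^3)$.

If $Y\ge1$, an ordinary update is drawn from above level $B-3$. At least $d/B$ sensors are below that level, and each receives an arrival with probability at least $1/(2N)$. So on $\{Y\ge1\}$,
$$\mathbb E[Y'-Y\mid\sigma]\le\beta+\chi,\qquad\mathbb E[d'-d\mid\sigma]\le-\frac d{2BN}+\chi.$$
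The increment of $Y^2d$ is $2Yd(Y'-Y)+Y^2(d'-d)+O(N(A+1)^3)$. Its mean is zero, so
$$\frac{\mathbb E[Y^2d]}{2BN}=O\big(N^2(\beta+1/M)+N\big)=o(N^2).$$
This proves (28).

Next put $H=Y_{B-2}$ and $r=\mathbb E[a_{B-2}\mid\sigma]$. We have $r\le X(R+X)/N$, so $(r-\rho)^+\to0$ in probability. Independence across sensors gives
$$\mathbb E[a_{B-2}(a_{B-2}-1)\mid\sigma]\le r^2+O(1/N).$$
The weight $w=1/(1-\rho)$ is bounded, and it changes by $O((A+1)/N)$ in one slot. Apply stationarity to $wH(H+1)$ and use (23). By (24) and the Cauchy–Schwarz inequality, the change of weight, the polling term and the terms in $(r-\rho)^+$ all contribute $o(1)$. What remains is
$$\mathbb EH\le\mathbb E\frac{\rho^2}{2(1-\rho)}+o(1).$$
Substituting $n_1\le H$ and $n_2\le R$ in (27) gives $N^2\mathbb EL\le\mathbb Eq(\rho)+o(1)$, which is (26).

*Regime (d).* Let $P_c=Y_c+a_c$, which is nonincreasing in $c$. By (24), $P_j\le\ell^{0.01}$ w.o.p. A loss requires $P_j\ge B-j$, so $\mathbb EL$ is negligible if $B>\ell^{1/2}$.

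Otherwise $N\ge\ell^{1/2}$. For $c>j$, at most $P_{c-1}$ sensors reach level $c$ during the slot, so $\mathbb Ea_c\le2\mathbb EP_{c-1}/N$. Stationarity of $Y_c$ and (22) give $\Pr(P_c\ge1,\chi=0)\le\mathbb Ea_c$. In a polling slot, $P_c\ge1$ requires either $a_c\ge1$, or $P_c\ge1$ in the preceding ordinary slot. Hence $\Pr(P_c\ge1)\le3\mathbb Ea_c$. Up to a negligible term,
$$\mathbb EP_c\le6\ell^{-0.49}\,\mathbb EP_{c-1}.$$
For large $B$ we have $j+5\le B-1$. Five iterations then give $\mathbb EL\le2\mathbb EP_{j+5}=O(\ell^{-2.45})$. This completes the proof of (26).

**Step 5: The spacing cost.** Let $\Psi$ be an antiderivative of $-2u$, and put $D=S'-S$. On the event (25), we have $D=A-L-1$. On that event, $L\le A$ also gives $\mathbb E[L^2\mid\sigma]=o(1)$. Hence
$$\mathbb E[D\mid\sigma]=u(\hat S)-\mathbb E[L\mid\sigma],\qquad\mathbb E[D^2\mid\sigma]=1+o(1).$$
Jumps with $|D|>\eta$ contribute negligibly. By Taylor's formula, (18) and (19), the following holds on (25):
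$$\mathbb E[\Psi(S')-\Psi(S)\mid\sigma]\le-2u(S)^2+G(S)+2\beta\,\mathbb E[L\mid\sigma]+o\big(u(S)^2+\ell^{-2}\big).$$
Take expectations and use stationarity. Since $\mathbb EL=O(\ell^{-2})$ by (26), we get
$$\ell^2\mathbb Eu(S)^2\le\kappa(b)-\mathbb Ev(S)+o(1).$$
By (19) and (25), the same bound holds with $X-1=u(\hat S)$ in place of $u(S)$. Adding (26) gives
$$\ell^2\big(\mathbb E(X-1)^2+\mathbb EL\big)\le\kappa(b)+o(1).\tag{29}$$

**Step 6: The average age.** A slot ends without an update only if $S=0$ and $A=0$. The first event has negligible probability, and the second has conditional probability at most $\exp(-1/2)$. Summing over runs of such slots shows that the age $\Delta_0$ at the start of a slot has negligible mean.

Conservation of energy gives $\mathbb EX=1+\mathbb EL$, up to a negligible term. In each recurrent class, the average age is $\mathbb E[\Delta_0X+X^2/2]/\mathbb EX$. By (29), this is at most
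$$\tfrac12\big(1+(\kappa(b)+o(1))\ell^{-2}\big).$$
The recurrent class was arbitrary, so the bound holds from the initial state. Letting $b\uparrow\sup I$ completes the proof. ∎

### D. The Proofs of Theorems 2 and 3 and Corollary 1

Put $n=B-2\ge1$. Dropping $q\ge0$ from (7) gives the lower bound in (9). For the upper bound, take $\varphi(x)=\sqrt{2/n}\,\sin(\pi x/n)$. With $y=n-x$, we have $\varphi^2\le2\pi^2y^2/n^3$, and
$$\int_0^1y^2q(1-y)\,dy=\frac1{48}+\frac1{72}=\frac5{144}.$$
This proves (9).

Every sequence with $NB\to\infty$ has a subsequence in one of the four regimes. Since $\varepsilon\le\varepsilon_{\rm d}$, Lemmas 1 and 2 give $\ell^2\varepsilon\to\kappa$ along it. They also give $\ell^2\varepsilon_{\rm d}\to\kappa$ when $B\ge2$.

It remains to identify $\kappa$. For $V(x)=cx$ on $(0,\infty)$, the first eigenfunction is $\mathrm{Ai}(c^{1/3}x-\zeta)$, with eigenvalue $c^{2/3}\zeta$. Thus $\kappa=\kappa_1$ in (a) and $\kappa=\kappa_2$ in (b). In (c), $\kappa=\kappa_B$ by definition. In (d), $\kappa=\pi^2$, while $B^2\kappa_B\to\pi^2$ by (9). This proves Theorems 2 and 3.

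For the corollary, note that $\varepsilon(N,B)>0$ always. Otherwise (5) would force $X=1$ and $L=0$ almost surely, although more than $B$ units can reach one sensor in one time unit.

Theorem 2 gives $\varepsilon(1,C)\sim\pi^2/C^2$. Hence $C=C(N,B)$ is finite and tends to infinity with $N$. The inequalities
$$\varepsilon(1,C)\le\varepsilon(N,B)<\varepsilon(1,C-1)$$
now give $C\sim\pi/\sqrt{\varepsilon(N,B)}$. The bounds on $\lim C/N$ follow from (9) and $(1+t)^{-1/2}\ge1-t/2$. ∎
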